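\documentclass[notitlepage]{article}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}

\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\xs}{x^*}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\begin{document}

\title{The Memory Cost of Sparse Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Online algorithms that produce sparse models may store a number for
  every feature during training. We study when this cost can be
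  avoided. For a fixed sequence of $T$ linear losses $g_t \in \R^n$ and a
  known bound $V \ge \sum_t \norm{g_t}_2^2$, we give a randomized
  algorithm that stores $\tO(k)$ bits and has expected regret
  $\tO(R\sqrt{V})$ against every $k$-sparse comparator of Euclidean norm
  at most a given $R$. Up to powers of $\log(nT)$, this is the regret of
  Online Gradient Descent in the space needed to write down the
  comparator. The result allows any closed convex penalty or constraint
  that is invariant under permutations and sign changes, such as an
  $L_1$ penalty. For general convex losses we show that the cost is
  unavoidable. For a fixed sequence of fully revealed, $1$-Lipschitz,
  $\beta$-smooth losses, the best regret achievable with $m$ bits against
  $k$-sparse points of the unit ball is
  $\tilde\Theta(\sqrt{T} + T\min\{\beta k/m, \sqrt{k/m}\})$, provided
  $k \ge 16\ln(nT)$ and $k\operatorname{polylog}(nT) \le m \le n/1024$.
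\end{abstract}

\section{Introduction}
We study online convex optimization with a known penalty. On round
$t = 1, \dots, T$ a learner commits to a model $x_t \in \R^n$, is shown a
convex loss $f_t$, and pays $f_t(x_t) + \Psi_t(x_t)$. Its performance
against a comparator $\xs$ is measured by
\begin{equation}\label{eq:regret}
  \Regret(\xs) \equiv \sum_{t=1}^T \big(f_t(x_t) + \Psi_t(x_t)\big)
     - \sum_{t=1}^T \big(f_t(\xs) + \Psi_t(\xs)\big).
\end{equation}
In applications such as click prediction the dimension $n$ is very large,
and one takes $\Psi_t(x) = \lambda\norm{x}_1$ to obtain a model small
enough to deploy \citep{mcmahan13}. With $g_t \in \partial f_t(x_t)$ and
$g_{1:t} = g_1 + \dots + g_t$, the two standard updates are
\begin{align*}
  x_{t+1} &= \argmin_x\ g_{1:t}\cdot x + t\lambda\norm{x}_1
             + \tfrac{1}{2\eta}\norm{x}_2^2, \\
  x_{t+1} &= \argmin_x\ g_t\cdot x + \lambda\norm{x}_1
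             + \tfrac{1}{2\eta}\norm{x - x_t}_2^2 .
\end{align*}
The first is Follow-The-Regularized-Leader (FTRL) in the form of
\citet{xiao10}, and the second is Mirror Descent
\citep{langford09,duchi10}. When $\norm{g_t}_2 \le 1$ and
$\norm{\xs}_2 \le 1$, both have regret $\BO(\sqrt{T})$ in any dimension.

\citet[Sec.~6.2]{mcmahan17} traces the difference between these
algorithms to their state. Mirror Descent remembers only its current
point. FTRL also remembers how strong the evidence is for each zero
coefficient. He observes that this gives sparser models, at a possible
memory cost during training. In fact neither algorithm need be economical
when the best model is sparse. Suppose the entries of the $g_t$ are
independent random signs divided by $\sqrt{n}$, and
$\lambda = 1/(2\sqrt{n})$. For $T \gg \log n$ the best model is zero with
high probability. Yet FTRL keeps $n$ counters, and every Mirror Descent
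coordinate that is zero on one round is nonzero on the next.

This raises a basic question. If the comparator has only $k$ nonzero
coordinates, can we get $\sqrt{T}$ regret while storing about $k$
numbers? We show that the answer depends on the curvature of the losses.
Against a loss sequence fixed in advance, and up to logarithmic factors,
the memory that is necessary and sufficient is as follows (for $k$ at
least logarithmic in $nT$, and $n$ larger than the entry shown):
\begin{center}
\begin{tabular}{l|ccc}
$1$-Lipschitz convex losses & linear & $1$-smooth & arbitrary \\
\hline
bits for regret $\tO(\sqrt{T})$ \rule{0pt}{2.6ex} & $k$ & $k\sqrt{T}$ & $kT$
\end{tabular}
\end{center}
Losses are usually linearized in order to save space. Under a memory
limit this reduction is no longer free, since the gradients then depend
on the learner's own random choices.

The closest earlier work concerns prediction with $n$ experts and losses
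in $[0,1]$. \citet{srinivas22} showed that space $S$ forces regret
$\Omega(\sqrt{nT/S})$. After the first sublinear-space algorithm for
arbitrary fixed sequences \citep{pengzhang23},
\citet[Thm.~1.1]{peng23} matched this bound up to logarithms, and asked
whether structure in the losses permits better tradeoffs. See
\citet{braverman26} for sliding windows. These regret bounds grow
polynomially with $n$. For sparse models, \citet{steinhardt15} study
bounded-memory regression with i.i.d.\ data, and \citet{tai18} recover
large weights from a sketch when the order of the data is not
adversarial. We know of no earlier algorithm that keeps the
dimension-free regret of gradient descent on arbitrary sequences in space
proportional to the sparsity.

\paragraph{Outline}
Section~\ref{sec:bounds} defines the model and states the three main
theorems, and Section~\ref{sec:applications} applies them.
Section~\ref{sec:tokens} develops our main tool, a procedure that decides
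which coordinates to keep in memory. Section~\ref{sec:linear} combines it
with per-coordinate Mirror Descent to handle linear losses.
Section~\ref{sec:convex} proves the upper and lower bounds for convex
losses.

\paragraph{Summary of Contributions}
Our main contribution is Theorem~\ref{thm:linear}, which shows that for
linear losses training needs little more memory than the comparator. One
algorithm covers all symmetric penalties and feasible sets. The case
$k=1$ already gives an experts algorithm with polylogarithmic memory
whose regret depends on $n$ only through logarithms and the Euclidean
size of the losses.

The proof rests on the Token Lemma of Section~\ref{sec:tokens}. It
maintains a few coordinates, each with a switching price, so that some
schedule of switches among them earns nearly as much as the best
coordinate after paying those prices. Any given coordinate is unlikely to
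be held at a low price. Mirror Descent can therefore follow the schedule
by using learning rates inversely proportional to the prices.

Our second contribution is the lower bound of Theorem~\ref{thm:lower}.
It cannot be obtained by counting comparators, since the comparator fits
in a small part of the learner's memory. The matching upper bound follows
from Theorem~\ref{thm:linear} by a known reduction.

\section{Bounded-Memory Algorithms and General Regret Bounds}
\label{sec:bounds}

\paragraph{Notation and Definitions}
Throughout, $n, T \ge 2$ and $1 \le k \le n$. A vector is
\emph{$k$-sparse} if it has at most $k$ nonzero entries. We write
$z_+ = \max\{z,0\}$, and $\tO$ and $\tilde\Theta$ hide powers of
$\log(nT)$. Lipschitz constants refer to the Euclidean norm. A function
is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz, and
$\beta = \infty$ imposes no condition.

A \emph{symmetric penalty} is a closed convex
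$\Psi: \R^n \to [0,\infty]$ with $\Psi(0) = 0$ that is unchanged by
permuting coordinates or changing their signs. Examples are
$\lambda\norm{x}_1$, $\lambda\norm{x}_2^2$, the indicator of an $L_p$
ball for $1 \le p \le \infty$, and sums of these. By convexity, setting a
coordinate to zero never increases a symmetric penalty.

An \emph{$m$-bit algorithm} carries a state in $\{0,1\}^m$ between
rounds. The initial state may be random. The point $x_t$ is a function of
$t$ and the state. The next state is a function of $t$, the state, the
whole function $f_t$, and fresh random bits.

\begin{setting}\label{setting}
  The losses $f_1, \dots, f_T$ and the comparator $\xs$ are fixed before
  the game begins, and are unknown to the algorithm. The algorithm knows
  $n$, $T$, $k$, and the symmetric penalties $\Psi_1, \dots, \Psi_T$.
  Expectations are over its random bits.
\end{setting}

\begin{theorem}\label{thm:linear}\emph{\textbf{Linear Losses}}
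  Consider Setting~\ref{setting}. Given $R, V > 0$, there is an algorithm
  using $\BO(k\log^{13}(nT))$ bits with the following guarantee. If
  $f_t(x) = g_t\cdot x$ and $\sum_{t=1}^T\norm{g_t}_2^2 \le V$, then for
  every $k$-sparse $\xs$ with $\norm{\xs}_2 \le R$,
  \[
    \E\Regret(\xs) \le \BO\big(R\sqrt{V}\,\log^4(nT)\big).
  \]
  Each $x_t$ is $\tO(k)$-sparse. A variant has the same guarantee for
  comparators $\xs \ge 0$ and plays only points $x_t \ge 0$.
\end{theorem}

The memory is optimal up to logarithms. To see this, constrain $x_t$ to
the unit ball, draw $\xs$ uniformly from $\{\pm k^{-1/2}\}^k$, and let
every $g_t = -\xs$. There are at most $2^m$ possible values of $x_t$, so
the sub-Gaussian maximal inequality gives
$\E[x_t\cdot\xs] \le \sqrt{2m\ln 2/k}$. For $m \le k/6$ the regret is at
least $T/2$.

\begin{theorem}\label{thm:upper}\emph{\textbf{Convex Losses, Upper Bound}}
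  Consider Setting~\ref{setting}. There is a constant $C$ such that for
  every $\beta \in [0,\infty]$ and $m \ge Ck\log^{13}(nT)$, some $m$-bit
  algorithm plays in the unit ball and has the following guarantee. If
  the $f_t: \R^n \to \R$ are convex, $1$-Lipschitz and $\beta$-smooth,
  then for every $k$-sparse $\xs$ with $\norm{\xs}_2 \le 1$,
  \[
    \E\Regret(\xs) \le \tO\bigg(\sqrt{T}
      + T\min\Big\{\frac{\beta k}{m}, \sqrt{\frac{k}{m}}\Big\}\bigg).
  \]
\end{theorem}

\begin{theorem}\label{thm:lower}\emph{\textbf{Convex Losses, Lower Bound}}
  Consider Setting~\ref{setting} with all $\Psi_t = 0$. Let
  $\beta \in [0,\infty]$ and $16\ln(nT) \le k \le m \le n/1024$. For
  every $m$-bit algorithm there are convex, $1$-Lipschitz,
  $\beta$-smooth losses and a $k$-sparse unit vector $\xs$ with
  \[
    \E\Regret(\xs) \ge \Omega\bigg(\sqrt{T}
      + T\min\Big\{\frac{\beta k}{m}, \sqrt{\frac{k}{m}}\Big\}\bigg).
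  \]
  This holds even if the algorithm may play anywhere in $\R^n$ and may
  consult a fixed random string that is not charged to its memory.
\end{theorem}

\section{Application to Specific Problems}\label{sec:applications}

\paragraph{$L_1$ regularization}
Let $\Psi_t(x) = \lambda_t\norm{x}_1 + \mu_t\norm{x}_2^2$ for any known
$\lambda_t, \mu_t \ge 0$, possibly plus the indicator of a ball or cube
centered at the origin. For linear losses with $\norm{g_t}_2 \le G$,
Theorem~\ref{thm:linear} gives regret $\tO(RG\sqrt{T})$ against
$k$-sparse comparators in $\tO(k)$ bits. The memory does not depend on
$\lambda_t$, or on how dense the best model was on earlier rounds.

\paragraph{Expert advice}
Let $\ell_t \in \R^n$ be the losses of $n$ experts, and let
$\bar\ell_t$ be their mean. Apply the non-negative variant of
Theorem~\ref{thm:linear} to $g_{t,i} = \ell_{t,i} - \bar\ell_t$, with
$k = R = 1$ and $\Psi_t$ the indicator of the unit $L_1$ ball. Spread the
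unused weight $1 - \norm{x_t}_1$ uniformly over the experts, which leaves
$g_t\cdot x_t$ unchanged. With $\operatorname{polylog}(nT)$ bits, the
expected regret to the best expert is then
\[
  \tO(\sqrt{V}) \qquad\text{for any known}\qquad
  V \ge \sum_{t=1}^T\sum_{i=1}^n (\ell_{t,i} - \bar\ell_t)^2 .
\]
For losses in $[0,1]$ we may take $V = nT$. This recovers, in
expectation, the polylogarithmic-memory case of
\citet[Thm.~1.1]{peng23}. If each $\ell_t \in [-1,1]^n$ has at most $s$
nonzero entries, the bound improves to $\tO(\sqrt{sT})$.

\paragraph{Choosing $k$ of $n$ items}
On each round we select at most $k$ items, and score a point if the next
request $i_t$ is among them. This is online caching without fetching
costs, for which the optimal regret with unlimited memory is of order
$\sqrt{kT}$ when $n \ge 2k$ and $T$ is large \citep{bhattacharjee20}.
Take $g_t = -e_{i_t}$, $R = \sqrt{k}$, and $\Psi_t$ the indicator of
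$\{x : \norm{x}_\infty \le 1, \norm{x}_1 \le k\}$. A non-negative point
of this set is the vector of marginals of a random set of size at most
$k$. Theorem~\ref{thm:linear} thus gives regret $\tO(\sqrt{kT})$ in
$\tO(k)$ bits.

\paragraph{Deterministic algorithms}
Randomness is essential in Theorem~\ref{thm:linear}. Given a
deterministic $m$-bit algorithm for linear losses, feed it subgradients
of convex losses. Its regret on the convex losses is at most its regret
on the resulting linear ones. So in the range of
Theorem~\ref{thm:lower}, taking $\beta = \infty$, it has regret
$\Omega(T\sqrt{k/m})$ on some linear sequence with $\norm{g_t}_2 \le 1$.
The same argument applies to a randomized algorithm when $g_t$ may depend
on $x_t$. For experts, \citet[Thm.~1.3]{peng23} prove a related
separation between fixed and adaptive sequences.

\section{A Technique for Selecting Coordinates}\label{sec:tokens}
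In this section we work with gains that arrive one unit at a time. There
are $d$ \emph{items} and a fixed stream of $N$ \emph{steps}. Each step
either changes the score of one item by $\pm 1$ or does nothing. We write
$F_i(s,\tau)$ for the change in the score of item $i$ over steps
$s+1, \dots, \tau$.

\subsection{Tokens and Schedules}
A \emph{token} $a$ is a record that follows one item and has a positive
integer \emph{price} $\pi_a$. Its \emph{lifespan} runs from the step that
creates it to the step that deletes it (or to step $N$), inclusive. It is
\emph{live} from creation until deletion. A \emph{schedule} is a family
of disjoint intervals of steps, called \emph{segments}, each assigned to
a token whose lifespan contains it. A segment is worth the change in the
score of its token's item over the segment, minus the token's price. The
\emph{value} of a schedule is the sum over its segments.

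Tokens are organized in layers $\ell = 1, 2, \dots$. Layer $\ell$ has a
\emph{scale} $\delta_\ell$, non-decreasing in $\ell$, and its tokens have
price $\delta_\ell/4$. Let $\OPT_\ell(s,\tau)$ be the largest value of a
schedule inside steps $s+1, \dots, \tau$ that uses tokens of layers
$1, \dots, \ell$. We define the \emph{benchmark}
\[
  \Theta_\ell(\tau) \equiv \OPT_\ell(0,\tau), \qquad
  \Theta_\ell(s,\tau) \equiv \Theta_\ell(\tau) - \Theta_\ell(s),
\]
with $\Theta_0 = 0$ and $\delta_0 = 0$. The benchmark is integer-valued
and non-decreasing in $\tau$. Further,
\begin{equation}\label{eq:cut}
  \OPT_\ell(s,\tau) \le \Theta_\ell(s,\tau)
     \le \OPT_\ell(s,\tau) + \delta_\ell/4 .
\end{equation}
The first inequality follows by concatenating schedules. The second holds
because cutting a schedule at $s$ splits at most one segment.

We can compute $\Theta_\ell$ online with one counter per token. For a
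token $a$ of item $i$ in a layer at most $\ell$, let $y_a(\tau)$ be the
best value of a schedule whose last segment belongs to $a$ and ends at
$\tau$. Starting from $y_a = -\infty$,
\begin{equation}\label{eq:dp}
\begin{aligned}
  y_a(\tau) &= \max\{y_a(\tau-1),\ \Theta_\ell(\tau-1) - \pi_a\}
               + F_i(\tau-1,\tau), \\
  \Theta_\ell(\tau) &= \max\{\Theta_\ell(\tau-1),\ \max\nolimits_a y_a(\tau)\},
\end{aligned}
\end{equation}
where $a$ ranges over such tokens whose lifespan contains $\tau$.

Each layer looks for items that beat the benchmark of the layers before
it. Define
\[
  z_{\ell,i}(s,\tau) \equiv F_i(s,\tau) - \Theta_\ell(s,\tau), \qquad
  Q_{\ell,i}(s,\tau) \equiv \max_{s \le s' \le \tau} z_{\ell,i}(s',\tau).
\]
Step $\tau$ is a \emph{rise} of item $i$ in layer $\ell$ if
$z_{\ell-1,i}(\tau-1,\tau) = 1$. A step is a rise of at most one item.
The \emph{balance} of this rise at time $\tau' \ge \tau$ is
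$z_{\ell-1,i}(\tau-1,\tau')$, and the rise is \emph{open} as long as its
balance has stayed positive. The increments of $z_{\ell-1,i}$ are
integers at most $1$, and
\begin{equation}\label{eq:greedy}
  Q_{\ell-1,i}(s,\tau) =
    \big(Q_{\ell-1,i}(s,\tau-1) + z_{\ell-1,i}(\tau-1,\tau)\big)_+ .
\end{equation}
Induction on $\tau$ therefore gives the following fact.
\begin{lemma}\label{lem:stack}
  The rises of item $i$ in layer $\ell$ that occur in steps
  $s+1, \dots, \tau$ and are open at time $\tau$ have balances
  $1, 2, \dots, Q_{\ell-1,i}(s,\tau)$, each occurring once.
\end{lemma}
\eqr{greedy} is the Mirror Descent update on $[0,\infty)$. Because its
state is just its current point, Lemma~\ref{lem:stack} lets us sample
that state by sampling rises, with nothing stored for the other items.
Algorithm~\ref{alg:tokens} does this in every layer.

\begin{algorithm}[t]
\caption{The Token Sampler}\label{alg:tokens}
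\begin{algorithmic}
\STATE \textbf{Parameters:} an integer $b$ and a probability $p$; let
  $\Gamma = 24b^3/p$
\STATE The scales are $4, 8, 16, \dots$, ending with the first that
  exceeds $\Gamma$
\STATE Create $3b$ layers for each scale, numbered in order of scale
\FOR{$\tau = 1, \dots, N$}
  \FOR{each layer $\ell$, in increasing order}
    \STATE \emph{Mark} step $\tau$ in layer $\ell$ independently with
      probability $p$
    \STATE If $\tau$ is a marked rise of item $i$, create a token for $i$
      that carries its balance
    \STATE Update the balances in layer $\ell$, and compute
      $\Theta_\ell(\tau)$ by \eqr{dp}
  \ENDFOR
  \STATE In each layer $\ell$ where a token has balance $\delta_\ell$,
    delete all tokens and begin a new \emph{epoch}
  \STATE Delete every token whose balance is not positive
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Token Lemma]\label{lem:token}
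  Suppose $b \ge 20$, $N < 2^b$ and $d \le 1/p \le 2^b$. Then
  Algorithm~\ref{alg:tokens} has at most $6b^2$ layers, and:
  \begin{enumerate}
  \item[(i)] After any step, the expected number of live tokens of a
    given item in layer $\ell$ is at most $p\delta_\ell$.
  \item[(ii)] With probability at least $1 - 2^{-b}$, no layer has more
    than $1800b^4$ live tokens after any step, and some schedule has value
    at least $\max_i F_i(0,N) - 288b^3/p$.
  \end{enumerate}
\end{lemma}

Several ingredients have precedents. \citet{cohen12} sample counters that
receive signed updates, and \citet{mcmahan13} admit features at random to
save memory. \citet{peng23} evict an expert when a switching combination
of other experts does as well, and they use randomly chosen filters to
limit the influence of any one expert. The new element is that each price
is tied to a sampling density, as in part~(i). This is what removes the
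polynomial dependence on the dimension.

\subsection{The Effect of One Layer}
Consider the rises of layer $\ell$ in steps $s+1, \dots, \tau$ that are
open at time $\tau$ with balance at least $\delta_\ell$. We call the
layer \emph{regular} if, for all $0 \le s < \tau \le N$, this set contains
a marked step whenever it has at least $8b/p$ elements. These sets are
determined by the earlier layers. So, conditioned on those layers, layer
$\ell$ fails to be regular with probability at most
$2^{2b}e^{-8b} \le 2^{-9b}$.

\begin{lemma}\label{lem:contract}
  Under the assumptions of Lemma~\ref{lem:token}, let layer $\ell$ be
  regular with scale $\delta$, and fix a step $\tau$. Then all but at most
  $8b^2/(p\delta)$ items $i$ satisfy
  \[
    Q_{\ell,i}(0,\tau) - 5\delta
      \le \tfrac34\big(Q_{\ell-1,i}(0,\tau) - 5\delta\big).
  \]
\end{lemma}
\begin{proof}
  Suppose an epoch of layer $\ell$ starts with step $s+1$ and contains
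  step $\tau'$. At time $\tau'-1$ no marked rise from this epoch is open
  with balance $\delta$ or more, since the epoch would already have ended.
  By regularity and Lemma~\ref{lem:stack},
  $\sum_i (Q_{\ell-1,i}(s,\tau'-1) - \delta + 1)_+ \le 8b/p$. Each
  $Q_{\ell-1,i}$ grows by at most $1$ in a step, so
  \begin{equation}\label{eq:epoch}
    \sum_i \big(Q_{\ell-1,i}(s,\tau') - \delta\big)_+ \le 8b/p .
  \end{equation}

  Cut the steps $1, \dots, \tau$ at the epoch boundaries. Number the
  pieces backwards, so that piece $j$ consists of steps
  $s_j + 1, \dots, s_{j-1}$, with $s_0 = \tau$. Put
  $c_{i,j} = (Q_{\ell-1,i}(s_j,s_{j-1}) - \delta)_+$. By \eqr{epoch},
  \[
    \sum_i \sum_j \frac{c_{i,j}}{j} \le \frac{8b}{p}(1 + \ln N)
      \le \frac{8b^2}{p}.
  \]
  So all but at most $8b^2/(p\delta)$ items have
  $\sum_j c_{i,j}/j \le \delta$. Fix such an item $i$ and any $s < \tau$,
  and let piece $K$ contain step $s+1$. Then
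  \begin{equation}\label{eq:few}
    z_{\ell-1,i}(s,\tau) \le \sum_{j \le K} (\delta + c_{i,j})
      \le K\delta + K\sum_{j \le K}\frac{c_{i,j}}{j} \le 2K\delta .
  \end{equation}

  We now build a schedule inside steps $s+1, \dots, \tau$. Pieces
  $2, \dots, K-1$ form $K' = (K-2)_+$ complete epochs in this range. Each
  was ended by a token whose item gained exactly $\delta$ more than
  $\Theta_{\ell-1}$ over the token's lifespan. Use these $K'$ lifespans as
  segments, at price $\delta/4$ each. Fill each of the $K'+1$ gaps with an
  optimal schedule from the earlier layers. By \eqr{cut}, its value is at
  least the increase of $\Theta_{\ell-1}$ over the gap, minus $\delta/4$.
  Hence
  \[
    \Theta_\ell(s,\tau) \ge \OPT_\ell(s,\tau)
      \ge \Theta_{\ell-1}(s,\tau) + \frac{3K'\delta}{4} - \frac{(K'+1)\delta}{4}
      \ge \Theta_{\ell-1}(s,\tau) + \frac{K\delta}{2} - \frac{5\delta}{4}.
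  \]
  With \eqr{few} this gives
  $z_{\ell,i}(s,\tau) \le \frac34 z_{\ell-1,i}(s,\tau) + \frac54\delta$,
  which also holds for $s = \tau$. Maximizing over $s$ proves the lemma.
\end{proof}

\subsection{Proof of the Token Lemma}
The largest scale is at most $2\Gamma = 48b^3/p \le 2^{2b}$. So there are
at most $2b$ scales and $6b^2$ layers.

Condition on the layers before $\ell$. A token of layer $\ell$ that is
live after step $\tau$ comes from a marked open rise with balance below
$\delta_\ell$. By Lemma~\ref{lem:stack}, item $i$ has at most
$\min\{Q_{\ell-1,i}(0,\tau), \delta_\ell\}$ open rises with such a
balance. They are determined by the conditioning, and each is marked
independently with probability $p$. This proves~(i).

For (ii), suppose the $3b$ layers of scale $\delta$ are regular, and let
$\ell$ be the last of them. Apply Lemma~\ref{lem:contract} to each.
Since $Q \le N$ and $(3/4)^{3b}N \le 1$, all but at most $\Gamma/\delta$
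items have $Q_{\ell,i}(0,\tau) \le 5\delta + 1$. For $\ell' \ge \ell$,
\eqr{cut} gives
\[
  \Theta_{\ell'}(s,\tau) \ge \OPT_{\ell'}(s,\tau) \ge \OPT_\ell(s,\tau)
    \ge \Theta_\ell(s,\tau) - \delta/4,
\]
so $Q_{\ell',i} \le Q_{\ell,i} + \delta/4$. Therefore
\begin{equation}\label{eq:count}
  \#\{i : Q_{\ell',i}(0,\tau) > 6\delta\} \le \Gamma/\delta
  \qquad\text{for all $\tau$ and all $\ell' \ge \ell$.}
\end{equation}
At the largest scale $\Gamma/\delta < 1$. If its layers are regular, the
last benchmark is thus at least
$F_i(0,N) - 12\Gamma = F_i(0,N) - 288b^3/p$ for every $i$.

The smaller scales control the memory. Fix a layer $\ell$ and a step
$\tau$, and condition on an outcome in which all earlier layers are
regular. Apply \eqr{count} on the range $6\delta \le y < 12\delta$ for
each scale $\delta < \delta_\ell$. This gives
\[
  \sum_i \min\{Q_{\ell-1,i}(0,\tau), \delta_\ell\}
   = \int_0^{\delta_\ell} \#\{i : Q_{\ell-1,i}(0,\tau) > y\}\,dy
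   \le 24d + 12b\Gamma \le \frac{300b^4}{p}.
\]
The number of live tokens is then at most a binomial variable $X$ with
$\E X \le 300b^4$. The Chernoff bound $\Pr(X \ge r) \le 2^{-r}$ for
$r \ge 6\,\E X$ \citep[Thm.~4.4]{mitzenmacher05} applies with
$r = 1800b^4$. Summing over layers and steps, the total probability of
failure is at most $6b^2(2^{-9b} + 2^{b-1800b^4}) \le 2^{-b}$. \qed

\section{Linear Losses and Symmetric Penalties}\label{sec:linear}
We now prove Theorem~\ref{thm:linear}. Rescaling $x$, $g_t$ and $\Psi_t$,
we may assume $R = V = 1$. Let $D$ be the least power of two with
$D \ge n^2T$, and let $b = \max\{20, \lceil\log_2(4DnT)\rceil\}$, so that
$b = \BO(\log(nT))$. Let $r_t \in \mathbb{Z}^n$ be $-Dg_t$ rounded
towards zero.

\subsection{The Algorithm}
\paragraph{Cells}
We separate the coordinates of the comparator by two-level hashing, as in
\citet{fredman84}. Choose powers of two $k' \in [k,2k)$ and
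$B \in [b^2,2b^2)$. Draw independent hash functions $h_0: [n] \to [k']$
and $h_1, \dots, h_b: [n] \to [B]$, each uniform and $k$-wise independent.
Random polynomials over the field of size $2^b$ provide these in
$\BO(kb^2)$ bits. A \emph{cell} is a set
$\{i : h_0(i) = v_0,\ h_j(i) = v\}$ indexed by $(v_0,j,v)$ with
$j \ge 1$. There are at most $4kb^3$ cells, and each coordinate lies in
$b$ of them.

\begin{lemma}\label{lem:hash}
  Let $U \subseteq [n]$ with $|U| \le k$. With probability at least
  $1 - 2k2^{-b}$, there are pairwise disjoint cells $C_i \ni i$ for
  $i \in U$.
\end{lemma}
\begin{proof}
  The probability that some bucket of $h_0$ receives more than $b$
  elements of $U$ is at most $k'/b! \le 2^{-b}$. On a set of at most $b$
  elements, each $h_j$ is injective with probability at least $1/2$. So,
  except with further probability $k2^{-b}$, each bucket has an $h_j$ that
  is injective on its elements of $U$. Use the cells of that $h_j$ within
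  the bucket.
\end{proof}

\paragraph{Samplers}
We run an independent copy of Algorithm~\ref{alg:tokens} for each
non-empty cell $C$ and each \emph{magnitude}
$\rho \in \{1, \frac12, \frac14, \dots\}$ with $\rho D \ge 2n$. There are
at most $b$ magnitudes. This copy uses $p = 1/(\rho D)$, and its items are
the vectors $\pm e_i$ for $i \in C$. (The non-negative variant uses only
$+e_i$, and the analysis is the same.) Round $t$ is presented to it as
one idle step followed, for each item $e$, by $|r_t\cdot e|$ steps that
move the score of $e$ by a total of $r_t\cdot e$. The stream has at most
$T + 2D\sqrt{nT} < 2^b$ steps, so Lemma~\ref{lem:token} applies
conditionally on the hash functions. If a layer of any sampler ever has
more than $1800b^4$ live tokens after a step, the algorithm \emph{halts}
and plays $0$ on all later rounds.

\paragraph{Weights}
Let $A_t$ be the set of tokens, over all samplers, that are live at the
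start of round $t$. A token $a$ with item $e_a$ and magnitude $\rho_a$ has
learning rate
\[
  \eta_a = 4\rho_a D/\pi_a
\]
and a stored weight $v_a$, which is $0$ at its creation.
Algorithm~\ref{alg:main} runs composite Mirror Descent \citep{duchi10} on
these weights.

\begin{algorithm}[t]
\caption{Mirror Descent on Tokens}\label{alg:main}
\begin{algorithmic}
\FOR{$t = 1, \dots, T$}
  \STATE $\displaystyle w \leftarrow
     \argmin_{0 \le w_a \le \rho_a}\
     \Psi_t\Big(\sum_{a \in A_t} w_a e_a\Big)
     + \sum_{a \in A_t}\frac{(w_a - v_a)^2}{2\eta_a}$
  \STATE Play $x_t = \sum_{a \in A_t} w_a e_a$ and observe $g_t$
  \STATE $v_a \leftarrow w_a - \eta_a\,g_t\cdot e_a$, clipped to
     $[0,\rho_a]$ and rounded down to a multiple of $\xi$
  \STATE Present round $t$ to every sampler
\ENDFOR
\end{algorithmic}
\end{algorithm}

There are at most $4kb^4$ samplers, and so $\BO(kb^{10})$ live tokens.
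This bounds the sparsity of $x_t$. Each token needs $\BO(b^2)$ counters
for \eqr{dp}, of $\BO(b)$ bits each. Rounding $v_a$ changes
$(v_a - w)^2/(2\eta_a)$ by at most $\rho_a\xi/\eta_a \le 3b^3\xi$ for any
$w \in [0,\rho_a]$, since $\pi_a \le \Gamma/2 \le 12b^3D$. We fix
$\xi = 2^{-\BO(b)}$ so that these errors sum to at most $1$ over all
tokens and rounds. The state then has $\BO(kb^{13})$ bits. Apart from the
convex minimization on each round, the running time is polynomial in $n$
and $T$.

\subsection{Regret Bound Proof}
For the analysis we let the samplers continue after a halt, and define
\[
  S = \frac12\sum_{t=1}^T\sum_{a \in A_t}\eta_a (g_t\cdot e_a)^2 .
\]
The next lemma is the usual tracking bound \citep{herbster01}, with one
learning rate per token.

\begin{lemma}\label{lem:track}
  Let $w^*_{t,a} \in [0,\rho_a]$ for $a \in A_t$, and let
  $u_t = \sum_{a \in A_t} w^*_{t,a}e_a$. Let $\nu_a$ be the number of times
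  $w^*_{t,a}$ changes with $t$, counting from an initial value of $0$. If
  the algorithm has not halted before round $T'$, then
  \[
    \sum_{t=1}^{T'} \big(g_t\cdot(x_t - u_t) + \Psi_t(x_t) - \Psi_t(u_t)\big)
      \le \sum_a \frac{\nu_a\rho_a\pi_a}{8D} + S + 1 .
  \]
\end{lemma}
\begin{proof}
  Fix a round and write $w^*_a$ for $w^*_{t,a}$. Since $w$ minimizes a
  strongly convex objective,
  \[
    \Psi_t(x_t) - \Psi_t(u_t)
     \le \sum_a \frac{(v_a - w^*_a)^2 - (w_a - w^*_a)^2}{2\eta_a}.
  \]
  Let $v'_a$ be the new weight before rounding. Clipping moves it no
  further from $w^*_a$, so
  \[
    g_t\cdot(x_t - u_t)
     \le \sum_a \frac{(w_a - w^*_a)^2 - (v'_a - w^*_a)^2}{2\eta_a}
        + \frac12\sum_a\eta_a(g_t\cdot e_a)^2 .
  \]
  Add these inequalities and sum over $t$. For each token the squared
  distances telescope from an initial value of $0$, apart from the rounding
  errors and at most $\rho_a^2/(2\eta_a) = \rho_a\pi_a/(8D)$ for each change
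  of $w^*_a$.
\end{proof}

A schedule can switch tokens in the middle of a round, while the learner
cannot. To account for this, define for each sampler
\[
  Z = \sum_{t=1}^T\bigg(\sum_{a \in A_t}\frac{(r_t\cdot e_a)^2}{\pi_a}
     + \sum_{a \text{ created in round } t} (r_t\cdot e_a)_+\bigg),
\]
where $a$ ranges over the tokens of that sampler. We say round $t$
\emph{lies in} a segment if all its steps do. The segment's token then
belongs to $A_t$, because the idle step creates no token.

\begin{lemma}\label{lem:rounds}
  A schedule of value $\theta$, with segments $I$ assigned to tokens $a(I)$,
  satisfies
  \[
    \sum_I\Big(\sum_{t \text{ lies in } I} r_t\cdot e_{a(I)}
       - \frac{\pi_{a(I)}}{2}\Big) \ge \theta - Z .
  \]
\end{lemma}
\begin{proof}
  Removing the rounds that lie in a segment leaves at most two fragments,
  each within a single round. We bound the total gain of those fragments
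  whose gain $\gamma$ is positive. Scores are monotone within a round, so
  the positive gains for token $a$ in round $t$ sum to at most
  $(r_t\cdot e_a)_+$. If $a$ was created in round $t$, this term appears
  in $Z$. Otherwise $a \in A_t$, and we use
  $\gamma \le \pi_a/4 + \gamma^2/\pi_a$ for each fragment. The terms
  $\gamma^2/\pi_a$ sum to at most $(r_t\cdot e_a)^2/\pi_a$. The terms
  $\pi_a/4$ use at most half the price of each segment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
  We may assume every $\Psi_t(\xs)$ is finite. Let
  $U = \{i : |\xs_i| \ge 2n/D\}$. For $i \in U$ let $\rho_i$ be the
  magnitude with $\rho_i/2 < |\xs_i| \le \rho_i$. Call a run \emph{good}
  if the conclusion of Lemma~\ref{lem:hash} holds for $U$ and that of
  Lemma~\ref{lem:token}(ii) holds for every sampler. A run is good except
  with probability $\BO(kb^4 2^{-b}) = \BO(b^4/T)$, and a good run never
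  halts.

  Consider a good run. For $i \in U$, the sampler $(C_i,\rho_i)$ has the
  item $\operatorname{sign}(\xs_i)e_i$. So it has a schedule of value at
  least
  \[
    \operatorname{sign}(\xs_i)\sum_t r_{t,i} - 288b^3\rho_i D .
  \]
  Let $P_i$ be the total price of its segments, and let $Z_i$ be the
  quantity $Z$ for this sampler. Set $w^*_{t,a} = |\xs_i|$ when round $t$
  lies in a segment of this schedule assigned to $a$. Set all other
  $w^*_{t,a}$ to $0$. The cells $C_i$ are disjoint, so each $u_t$ arises
  from $\xs$ by zeroing some entries, permuting, and changing signs. Hence
  \begin{equation}\label{eq:psi}
    \Psi_t(u_t) \le \Psi_t(\xs), \qquad \norm{u_t}_1 \le \sqrt{n}.
  \end{equation}

  Replacing $-g_t$ by $r_t/D$ changes the total gain of the $u_t$, or of
  $\xs$, by at most $T\sqrt{n}/D \le 1$. The coordinates of $\xs$ outside
  $U$ contribute at most $(2n/D)\sqrt{nT} \le 2$ to its gain. Multiplying
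  Lemma~\ref{lem:rounds} by $|\xs_i|/D$ and summing over $U$, we get
  \begin{equation}\label{eq:path}
    \sum_t g_t\cdot(u_t - \xs) \le 4 + \sum_{i \in U}|\xs_i|
      \Big(288b^3\rho_i + \frac{Z_i}{D} - \frac{P_i}{2D}\Big).
  \end{equation}
  Each segment causes at most two changes of a weight. So the first term
  on the right in Lemma~\ref{lem:track} is at most
  $\sum_i\rho_iP_i/(4D) \le \sum_i|\xs_i|P_i/(2D)$, and the prices in
  \eqr{path} cancel it. Using \eqr{psi} and
  $\sum_i|\xs_i|\rho_i \le 2$, we conclude that on a good run
  \begin{equation}\label{eq:good}
    \Regret(\xs) \le 5 + 576b^3 + S + \sum_{\text{samplers}}\frac{\rho Z}{D}.
  \end{equation}
  On any other run, apply Lemma~\ref{lem:track} with $w^* = 0$ through the
  last round before the algorithm starts playing $0$ (or through round
  $T$). Since $\Psi_t \ge 0$ and $\sum_t\norm{g_t}_2 \le \sqrt{T}$, we get
  $\Regret(\xs) \le S + 1 + \sqrt{T}$.

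  It remains to take expectations. Condition on the hash functions, fix a
  sampler $(C,\rho)$, and let $V_C = \sum_t\sum_{i \in C}g_{t,i}^2$. By
  Lemma~\ref{lem:token}(i), the sum of $1/\pi_a$ over the live tokens of one
  item in one layer has expectation at most $4p$. The expected number of
  tokens that a layer creates for item $e$ in round $t$ is at most
  $p(r_t\cdot e)_+$. There are at most $6b^2$ layers and two items per
  coordinate, and $p\rho D = 1$. So the sampler contributes at most
  $96b^2V_C$ to $\E S$, and $\E[\rho Z/D] \le 54b^2V_C$. Each coordinate
  belongs to at most $b^2$ samplers, so the $V_C$ sum to at most $b^2$. The
  last two terms of \eqr{good} therefore have total expectation at most
  $150b^4$. The extra $\sqrt{T}$ on runs that are not good contributes
  $\BO(b^4)$. Hence $\E\Regret(\xs) = \BO(b^4)$.
\end{proof}

\section{Convex Losses and the Cost of Linearization}\label{sec:convex}

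\subsection{The Upper Bound}
We cannot feed $\nabla f_t(x_t)$ to Algorithm~\ref{alg:main}, since the
stream would then depend on the marks. Instead we chain several copies,
so that each sees gradients determined by the earlier ones. This is the
Frank--Wolfe reduction from online boosting
\citep{beygelzimer15,hazan21}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  With $m$ bits we can run $J = \lfloor m/(Ck\log^{13}(nT))\rfloor \ge 1$
  independent copies of the algorithm of Theorem~\ref{thm:linear}. Each
  uses $R = 1$ and $V = T$, with the indicator of the unit ball added to
  $\Psi_t$. First suppose $\beta < \infty$. Let $v_t^j$ be the point chosen
  by copy $j$, and set
  \[
    x_t^0 = 0, \qquad x_t^j = (1-\gamma_j)x_t^{j-1} + \gamma_jv_t^j,
    \qquad \gamma_j = \frac{2}{j+1}.
  \]
  We play $x_t^J$ and give copy $j$ the vector
  $g_t^j = \nabla f_t(x_t^{j-1})$. These vectors are determined by the
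  copies before $j$. So the regret $\Regret_j$ of copy $j$ against $\xs$ has
  expectation at most some $\mathcal{R} = \tO(\sqrt{T})$.

  Let $\Delta_j$ be the regret of the sequence $x_t^j$. Smoothness, with
  $\norm{v_t^j - x_t^{j-1}}_2 \le 2$, and then convexity give
  \begin{align*}
    f_t(x_t^j)
     &\le f_t(x_t^{j-1}) + \gamma_j\,g_t^j\cdot(v_t^j - x_t^{j-1})
          + 2\beta\gamma_j^2 \\
     &\le (1-\gamma_j)f_t(x_t^{j-1}) + \gamma_jf_t(\xs)
          + \gamma_j\,g_t^j\cdot(v_t^j - \xs) + 2\beta\gamma_j^2 .
  \end{align*}
  Adding the convexity inequality for $\Psi_t$ and summing over $t$,
  \[
    \Delta_j \le (1-\gamma_j)\Delta_{j-1} + \gamma_j\Regret_j
       + 2\beta\gamma_j^2T .
  \]
  Since $\gamma_1 = 1$, induction gives
  $\E\Delta_J \le \mathcal{R} + 8\beta T/(J+1)$.

  For any $\beta$, we may instead run this algorithm on the Moreau
  envelopes $\min_y f_t(y) + \frac{\beta'}{2}\norm{x-y}_2^2$. These are
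  convex, $1$-Lipschitz and $\beta'$-smooth, and they lie between
  $f_t - 1/(2\beta')$ and $f_t$. Taking $\beta' = \sqrt{J}/4$ gives expected
  regret at most $\mathcal{R} + 4T/\sqrt{J}$. We use whichever of the two
  algorithms has the smaller bound.
\end{proof}

\subsection{The Lower Bound}
In the construction below, a learner can get low loss by finding the
sparse comparator or by playing a dense mixture. The comparator is hidden
among decoys, as in the needle problem of streaming complexity
\citep{andoni08}. A useful dense mixture must agree with more random
signs than the learner can store.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Linear losses with $g_t = \pm e_1$ and independent random signs give the
  term $\Omega(\sqrt{T})$. For the other term we may assume $\beta > 0$. We
  use a random instance, so we may fix the algorithm's random bits. Let
  $M_t$ be its state after round $t$, so that $x_t$ is a function of
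  $M_{t-1}$.

  Let $q = 512\lceil m/k\rceil$ and $d = kq$, so $512m \le d \le 1024m \le n$.
  Arrange the first $d$ coordinates in $k$ groups of size $q$. Draw uniform
  signs $\sigma \in \{\pm1\}^d$. Each \emph{word} $\omega \in [q]^k$ selects
  one coordinate from each group, and defines the $k$-sparse unit vector
  \[
    u(\omega) = k^{-1/2}\sum_{j=1}^k\sigma_{(j,\omega_j)}e_{(j,\omega_j)} .
  \]
  Draw a uniform word $\omega^*$ and let $\xs = u(\omega^*)$. On each round,
  draw a list of $L = 50mT^2$ independent uniform words, and \emph{plant}
  $\omega^*$ by overwriting a uniformly random position. Let $K_t$ be the
  convex hull of the vectors $u(\omega)$ for $\omega$ in the list, and set
  \[
    f_t(x) = H\big(\dist(x,K_t)\big), \qquad
    H(z) = \begin{cases}\beta z^2/2 & z \le 1/\beta, \\
                        z - 1/(2\beta) & z > 1/\beta,\end{cases}
  \]
  with $H(z) = z$ if $\beta = \infty$. This is the Euclidean distance to
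  $K_t$ or its Moreau envelope, so it is convex, $1$-Lipschitz and
  $\beta$-smooth. We have $f_t(\xs) = 0$ and
  $H(z) \ge \frac12\min\{\beta z^2, z\}$. Since $q \le 1024m/k$, it suffices
  to show that on each round
  \begin{equation}\label{eq:far}
    \Pr\big(\dist(x_t,K_t) > 1/(4\sqrt{q})\big) \ge 0.7 .
  \end{equation}

  \emph{The state says little about $\omega^*$.} Let $\mathcal{P}_j$ be the
  law of $(\sigma,\omega^*,M_{t-1})$ when planting is omitted on rounds
  $1, \dots, j$. Then $\mathcal{P}_0$ is the true law, and under
  $\mathcal{P}_{t-1}$ the word $\omega^*$ is independent of $M_{t-1}$. The
  processes defining $\mathcal{P}_{j-1}$ and $\mathcal{P}_j$ evolve by the
  same rule after round $j$. So it is enough to compare their laws of
  $(\sigma,\omega^*,M_j)$. In both, the list $W_1, \dots, W_L$ of round $j$
  is uniform and independent of $(\sigma,M_{j-1})$. In the first,
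  $\omega^* = W_\iota$ for an independent uniform position $\iota$. In the
  second, $\omega^*$ is independent of $(\sigma,M_j)$. The relative entropy
  between the two laws is therefore the mutual information
  \[
    I(W_\iota;M_j \mid \sigma)
      \le \frac1L\sum_{l=1}^L I(W_l;M_j \mid \sigma)
      \le \frac1L\,I(W_1,\dots,W_L;M_j \mid \sigma) \le \frac{m}{L},
  \]
  where the middle step uses the independence of the $W_l$. By Pinsker's
  inequality, the total variation distance from $\mathcal{P}_0$ to
  $\mathcal{P}_{t-1}$ is at most $T\sqrt{m/(2L)} = 0.1$.

  \emph{The list avoids the large coordinates of $x_t$.} Discarding the last
  $n-d$ coordinates of $x_t$ cannot increase its distance to $K_t$, so we
  regard it as a point of $\R^d$. Let $A(x)$ consist of the $d/4$
  coordinates of $x$ that are largest in absolute value, with ties broken by
  index. For fixed $x$, a uniform word selects $k/4$ coordinates of $A(x)$ on
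  average. By Hoeffding's inequality it selects more than $k/2$ with
  probability at most $e^{-k/8}$. The $L-1$ decoys of round $t$ are
  independent of $x_t$, and $Le^{-k/8} \le 50m/n^2 \le 0.1$. With the
  previous paragraph, this shows that with probability at least $0.8$ every
  word in the list selects at most $k/2$ coordinates of $A(x_t)$. In that
  case every $y \in K_t$ has
  \[
    \norm{y}_1 = \sqrt{k}, \qquad
    \sum_{i \notin A(x_t)}\sigma_iy_i \ge \sqrt{k}/2 .
  \]
  If also $\norm{x_t - y}_2 \le 1/(4\sqrt{q})$ for such a $y$, then
  $\norm{x_t - y}_1 \le \sqrt{k}/4$, and $x = x_t$ satisfies
  \begin{equation}\label{eq:aligned}
    \norm{x}_1 \le 2\sqrt{k}, \qquad
    \sum_{i \notin A(x)}\sigma_ix_i \ge \sqrt{k}/4 .
  \end{equation}

  \emph{The small coordinates cannot match the signs.} Fix $x$ with
  $\norm{x}_1 \le 2\sqrt{k}$. Outside $A(x)$ we have
  $|x_i| \le 8\sqrt{k}/d$, so $\sum_{i \notin A(x)}x_i^2 \le 16k/d$. By
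  Hoeffding's inequality over $\sigma$, \eqr{aligned} holds with probability
  at most $e^{-d/512} \le e^{-m}$. The point $x_t$ belongs to a fixed set of
  at most $2^m$ points. So it satisfies \eqr{aligned} with probability at
  most $(2/e)^m \le 0.1$. This proves \eqr{far}.
\end{proof}

\section{Conclusions}
Against a fixed sequence of linear losses, a randomized learner can
compete with sparse models as well as gradient descent does, in about the
space of one such model. For convex losses this is impossible in general,
and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the tradeoff up to
logarithms in the range where both apply.

Several questions remain. Our logarithmic factors are large, and the
algorithm is not practical as stated. Theorem~\ref{thm:upper} uses
several gradient or proximal evaluations of each loss.
Theorem~\ref{thm:lower} needs $k$ to be at least logarithmic in $nT$, and
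its losses are built from distances to polytopes. It leaves open whether
losses that depend on a single linear prediction, such as the logistic
loss, admit a better tradeoff.

\end{document}
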